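# Null distribution and optimality of matrix Mahalanobis distances for a fixed number of large Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-valued observations are usually screened for outliers by comparing their Mahalanobis distances with a chi-square quantile. We determine the correct limit distribution, and the best power of any matrix affine invariant test, for a fixed number $n\ge4$ of Gaussian $p\times q$ matrices with unknown mean and unknown Kronecker covariance. The dimensions grow with $p/q\to\gamma$, and we assume $\kappa=\gamma+1/\gamma<m=n-1$. The suitably standardized distances are asymptotically normal, with a variance in closed form. Against local scale outliers and diffuse mean shifts, the distances and their cross products are asymptotically sufficient among invariant statistics. The resulting efficiency, relative to knowing the covariance up to scale, is exactly $\rho(m-\kappa)/(m^2-4)$, where $\rho=(m+\sqrt{m^2-4})/2$. This yields explicit cutoffs and asymptotically optimal invariant rules for a single outlier of either type. If its subset size satisfies $\kappa+1<h<n$, the standard rule based on the matrix minimum covariance determinant (MMCD) estimators flags every trimmed observation of a clean sample with probability tending to one. We show how to recalibrate it.

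**Keywords:** Matrix-variate distributions · Covariance with Kronecker structure · Outlier detection · Minimum covariance determinant · Local asymptotic normality · Free probability

## 1 Introduction

Images, spectrograms and repeated multivariate measurements are naturally stored as matrices. A study often contains only a few of them, each with thousands of entries. A standard model for such a sample $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^{p\times q}$ is the matrix normal distribution $\mathcal{MN}(\mathbf M,\Sigma^{\rm row},\Sigma^{\rm col})$. Its maximum likelihood estimators (MLEs) are the sample mean $\hat{\mathbf M}$ and the solution of

$$
\hat\Sigma^{\rm row}=\frac1{nq}\sum_i(\mathbf X_i-\hat{\mathbf M})\hat\Omega^{\rm col}(\mathbf X_i-\hat{\mathbf M})',\qquad
\hat\Sigma^{\rm col}=\frac1{np}\sum_i(\mathbf X_i-\hat{\mathbf M})'\hat\Omega^{\rm row}(\mathbf X_i-\hat{\mathbf M}),\tag{1}
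$$

where $\hat\Omega=\hat\Sigma^{-1}$ (Dutilleul, 1999). The fitted Kronecker product exists and is unique almost surely if $n-1>p/q+q/p$ (Derksen and Makam, 2021, Theorem 1.2).

Mayrhofer et al. (2025) introduced the MMCD estimators, which are the MLEs of the $h$ observations with the smallest fitted determinant. They flag an observation when its squared matrix Mahalanobis distance, $\mathrm{MMD}^2$, exceeds a quantile of $\chi^2_{pq}$. In their simulations this rule loses precision as the matrices grow. They point out that a correction would have to involve $p/q$ and $q/p$ as well as $n$ and $pq$, and they leave it to future work. This raises two questions. How are the distances distributed when $n$ is small and the matrices are large? And could another invariant statistic detect outliers better?

For vectors, the classical distances have an exact beta law (Wilks, 1963), and robust distances were calibrated by Hardin and Rocke (2005) and Cerioli (2010). For matrices, Equations (1) have no closed-form solution in general. Pocuca et al. (2019) use matrix distances to assess normality in large samples. Franks et al. (2026) and He and Cheng (2026) bound the error of the MLEs when $n$ is a sufficiently large multiple of the aspect ratio, but such bounds do not give a limit law. Masak et al. (2026) calibrate a statistic of the whitened data by simulation, since its null law has no simple closed form. The fixed-$n$ problem is difficult because the covariance estimators are inconsistent, so no expansion around the true parameters applies.

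We answer both questions for every fixed $n\ge4$ and every limiting aspect ratio strictly inside the existence condition above. Theorem 1 gives the joint null limit of the distances. Theorem 2 identifies the limit of the whole invariant testing problem under two types of local outliers. All constants are explicit, and the covariance factors are arbitrary. To our knowledge, these are the first results on the fluctuations of these distances at a fixed sample size.

The main idea is that invariance forces a recursion on the Hermite coefficients of a statistic. For the coefficients that matter here, the recursion has a one-dimensional solution space. The distances must therefore be proportional to the score of the invariant experiment. Two exact calculations then give the constants.

Several tools come from elsewhere. Equations (1) are an operator scaling problem (Gurvits, 2004; Améndola et al., 2021), which Mai and Speicher (2024) related to semicircular operators. Our expansion estimates follow ideas of Kwok et al. (2021) and Franks et al. (2026). The symmetry known as castling was applied to these models by Derksen et al. (2022). We also use Wick expansions of matrix fluctuations (Mingo and Speicher, 2006), planar diagrams (Jones, 2001; Guionnet et al., 2010), and a rectangular version of the free sphere of Banica and Goswami (2010).

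Section 2 describes the setting and Section 3 states the main theorems. Section 4 applies them to outlier detection, and Section 5 concludes. The proofs are in the supplement.

## 2 Distances and local outliers

We assume throughout that

$$
n\ge4\text{ is fixed},\qquad p,q\to\infty,\qquad p/q\to\gamma\in(0,\infty),\qquad \kappa:=\gamma+1/\gamma<m:=n-1.\tag{R}
$$

Let $\rho=(m+\sqrt{m^2-4})/2$, and define

$$
\mathcal H=\frac{m(m-\kappa)}{m^2-4},\qquad \mathcal V=\frac m\rho\,\mathcal H,\qquad \mathcal E=\frac\rho m\,\mathcal H .
$$

The distances and their cross products form the matrix $\mathbf D$ with entries

$$
D_{ij}=\operatorname{tr}\big(\hat\Omega^{\rm col}(\mathbf X_i-\hat{\mathbf M})'\hat\Omega^{\rm row}(\mathbf X_j-\hat{\mathbf M})\big),\qquad D_{ii}=\mathrm{MMD}^2(\mathbf X_i).
$$

We call a statistic *invariant* if it is unchanged by $\mathbf X_i\mapsto A\mathbf X_iB+C$ for all invertible $A,B$ and all $C$. Distances computed from matrix affine equivariant estimators are invariant.

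Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with zero trace and zero row sums, equipped with the Frobenius inner product. Write $K^\circ$ for the orthogonal projection of $K$ onto $\mathbb S$, and $\mathbf Z$ for a standard Gaussian element of $\mathbb S$. By (1), the matrix

$$
\Xi=\frac1{\sqrt{2pq\,\mathcal V}}\Big(\frac mn\mathbf D-pq\big(I_n-\tfrac1n\mathbf 1\mathbf 1'\big)\Big)
$$

lies in $\mathbb S$.

**Definition.** Write $\mathbf X_i=\mathbf M+(\Sigma^{\rm row})^{1/2}\mathbf E_i(\Sigma^{\rm col})^{1/2}$. Under the *null model*, all entries of the $\mathbf E_i$ are independent standard normal variables. For a fixed symmetric $n\times n$ matrix $K$, the sample has *local outliers with parameter $K$* in either of the following cases.

(a) *Scale outliers.* The $pq$ vectors $(E_{1,rs},\dots,E_{n,rs})$ are independent $\mathcal N(0,I_n+\sqrt{2/(pq)}\,K)$.

(b) *Diffuse shifts.* Deterministic matrices $\Delta_i$ are added to the null $\mathbf E_i$, where $\operatorname{tr}(\Delta_i'\Delta_j)/\sqrt{2pq}\to K_{ij}$ and $\max_i\|\Delta_i\|_{\rm op}^2=o(\sqrt{pq})$.

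Thus $K_{ii}$ is the increase in the true squared distance of observation $i$, measured in standard deviations of $\chi^2_{pq}$.

## 3 Properties of the matrix Mahalanobis distances

**Null distribution.** Estimating the covariance changes the variance of the distances by a factor that does not tend to one.

**Theorem 1.** *Under (R) and the null model, $\Xi\to\mathbf Z$ in distribution. In particular, the variables*

$$
t_i=\frac{\mathrm{MMD}^2(\mathbf X_i)-pq}{s\sqrt{2pq}},\qquad s^2=\frac{m(m-1)(m-\kappa)}{\rho\,(m^2-4)},
$$

*converge jointly to standard normal variables with pairwise correlation $-1/m$.*

**Sufficiency.** The next theorem shows that no invariant statistic carries information about local outliers beyond that in $\mathbf D$.

**Theorem 2.** *Assume (R). Let $\Lambda_K$ be the likelihood ratio of local outliers with parameter $K$, of either type, against the null model, restricted to the $\sigma$-field of invariant events. Under the null model,*

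$$
\log\Lambda_K=\sqrt{\mathcal E}\,\langle K^\circ,\Xi\rangle-\tfrac12\,\mathcal E\,\|K^\circ\|^2+o_P(1).
$$

*Under the alternative, $\Xi\to\mathbf Z+\sqrt{\mathcal E}\,K^\circ$ in distribution.*

Both theorems are proved in Supplement E.

**Efficiency.** If the covariance is known up to scale, the corresponding expansion holds with $\mathcal E=1$. Hence $\mathcal E$ is the fraction of the information that remains for invariant procedures. It is positive throughout (R). Such procedures therefore detect these outliers at the same order of magnitude as when the parameters are known. The table evaluates the two formulas.

| $n$ | $\gamma$ | $s^2$ | $\mathcal E$ |
|---|---|---|---|
| 4 | 1 | 0.458 | 0.524 |
| 10 | 1 | 0.736 | 0.808 |
| 10 | 4 | 0.500 | 0.548 |
| 20 | 1 | 0.860 | 0.902 |
| 20 | 4 | 0.746 | 0.783 |

**Remark.** The restriction to invariant procedures matters. For a given variance inflation, the information is proportional to $pq\,\mathcal E$, and hence to $mpq-p^2-q^2$. This decreases in $q$ once $q>mp/2$. For such elongated matrices, discarding columns gives up invariance but increases the power against scale outliers.

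## 4 Outlier detection

### 4.1 Cutoffs and optimal rules

Suppose that observation $j$ is the only outlier, so that $K_{jj}=\theta>0$ and all other entries of $K$ vanish. Let $z_{1-\alpha}$ be the standard normal quantile. Let $c_\alpha$ be the $1-\alpha$ quantile of the limit of $\max_it_i$ in Theorem 1.

**Corollary 3.** *Assume (R), and consider a single local outlier of either type.*

*(a) The test $t_j>z_{1-\alpha}$ has limiting level $\alpha$ and limiting power*

$$
\Pr\Big(\mathcal N(0,1)>z_{1-\alpha}-\frac\theta n\sqrt{m(m-1)\,\mathcal E}\Big).
$$

*No sequence of invariant tests with limiting level at most $\alpha$ has greater limiting power.*

*(b) Consider invariant rules that flag at most one observation and have limiting false alarm probability at most $\alpha$. The limiting probability of flagging the outlier, averaged over $j$, is maximized for every $\theta$ by flagging the largest $t_i$ when it exceeds $c_\alpha$.*

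### 4.2 Recalibrating the MMCD rule

**Proposition 4.** *Assume (R), and fix $h$ with $\kappa+1<h<n$. Under the null model or local outliers, the raw MMCD distances satisfy, in probability,*

$$
\frac{\mathrm{MMD}^2}{pq}\to1\ \text{ for retained observations},\qquad
\frac{\mathrm{MMD}^2}{pq}\to\frac{h+1}{h-1-\kappa}\ \text{ for trimmed observations}.
$$

Every fixed quantile of $\chi^2_{pq}$ is $pq(1+o(1))$. With probability tending to one, the usual reweighting step therefore readmits no observation, and all $n-h$ trimmed observations are flagged.

This can be repaired in two steps. First, reweight with the cutoff $c\,pq$ for a constant $c>(h+1)/(h-1-\kappa)$. Then apply Corollary 3 to the retained observations. The weights still vanish at large robust distances. Under the null model and under local outliers, all observations are retained with probability tending to one, so the rule has the level and optimality stated in Corollary 3.

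## 5 Summary and conclusions

Under (R), invariant detection of local outliers reduces to a finite-dimensional Gaussian shift problem. The observation in that problem is the matrix of Mahalanobis distances and cross products, and its variance and efficiency are elementary functions of $n$ and $p/q+q/p$.

The results concern Gaussian data and fixed $n$. They do not cover shifts concentrated in a few singular directions, or the boundary $\kappa=n-1$. For the raw MMCD distances we have obtained only the first-order limit.

## References

Améndola, C., Kohn, K., Reichenbach, P., and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.*, 5.

Banica, T. and Goswami, D. (2010). Quantum isometries and noncommutative spheres. *Comm. Math. Phys.*, 298.

Bożejko, M. (1999). Ultracontractivity and strong Sobolev inequality for $q$-Ornstein–Uhlenbeck semigroup. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 2.

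Cerioli, A. (2010). Multivariate outlier detection with high-breakdown estimators. *J. Amer. Statist. Assoc.*, 105.

D'Aristotile, A., Diaconis, P., and Newman, C. M. (2003). Brownian motion and the classical groups. *IMS Lecture Notes Monogr. Ser.*, 41.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.*, 5.

Derksen, H., Makam, V., and Walter, M. (2022). Maximum likelihood estimation for tensor normal models via castling transforms. *Forum Math. Sigma*, 10.

Di Francesco, P., Golinelli, O., and Guitter, E. (1997). Meanders and the Temperley–Lieb algebra. *Comm. Math. Phys.*, 186.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.*, 64.

Fan, Z., Sun, Y., and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.*, 49.

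Franks, C., Oliveira, R., Ramachandran, A., and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Statist.*; arXiv:2110.07583.

Guionnet, A., Jones, V. F. R., and Shlyakhtenko, D. (2010). Random matrices, free probability, planar algebras and subfactors. *Clay Math. Proc.*, 11.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.*, 69.

Hardin, J. and Rocke, D. M. (2005). The distribution of robust distances. *J. Comput. Graph. Statist.*, 14.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Jones, V. F. R. (2001). The annular structure of subfactors. *Monogr. Enseign. Math.*, 38.

Kwok, T. C., Lau, L. C., and Ramachandran, A. (2021). Spectral analysis of matrix scaling and operator scaling. *SIAM J. Comput.*, 50.

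Mai, T. and Speicher, R. (2024). Fuglede–Kadison determinants of matrix-valued semicircular elements. Preprint.

Masak, T., Mayrhofer, M., and Radojičić, U. (2026). Testing covariance separability in high dimensions. arXiv:2607.08388.

Mayrhofer, M., Radojičić, U., and Filzmoser, P. (2025). Robust covariance estimation and explainable outlier detection for matrix-valued data. *Technometrics*; arXiv:2403.03975.

Mingo, J. A. and Speicher, R. (2006). Second order freeness and fluctuations of random matrices I. *J. Funct. Anal.*, 235.

Pocuca, N., Gallaugher, M. P. B., Clark, K. M., and McNicholas, P. D. (2019). Assessing and visualizing matrix variate normality. arXiv:1910.02859.

Szarek, S. J. (1982). Nets of Grassmann manifold and orthogonal group. *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa.

# Supplement

## A Preliminaries

From now on, $*$ denotes the transpose or adjoint. The norm $\|\cdot\|$ is the operator norm for operators, and the Euclidean norm for tensors and for $K$ and its projections. Constants $c,C>0$ depend only on $n$ and $\gamma$.

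**Reduction.** By invariance we may take $\mathbf X_i=\mathbf E_i$. Put $N=\sqrt{pq}$, $a=p/N$ and $b=q/N$, so that $ab=1$. In limiting objects, $a=\sqrt\gamma$ and $a^2+b^2=\kappa$. For matrices, let $\tau=\operatorname{tr}/N$, with Schatten norms $\|\cdot\|_r$, and let $e_1=I_p$ and $e_2=I_q$. Write $\tau_j=\tau/\tau(e_j)$. Tuples have the inner product $\langle V,V'\rangle=\sum_i\tau(V_iV_i'^*)$.

Let the columns of $O\in\mathbb R^{n\times m}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $X_j=N^{-1/2}\sum_iO_{ij}\mathbf E_i$. Under the null model these $m$ matrices have independent $\mathcal N(0,1/N)$ entries. Call a tuple $y$ *balanced* if

$$
\sum_iy_iy_i^*=be_1,\qquad \sum_iy_i^*y_i=ae_2.\tag{A.1}
$$

Equations (1) say that some $Y=(g_1X_ig_2)_i$ is balanced, with

$$
\mathbf D=nN\,O\,(\operatorname{tr}Y_iY_j^*)_{ij}\,O^*,\qquad \hat\Omega^{\rm col}\otimes\hat\Omega^{\rm row}=n\,g_2g_2^*\otimes g_1^*g_1 .
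$$

For a suitable $O$, any element of $\mathbb S$ is a multiple of $O\sigma O^*$, where $\sigma$ is diagonal, $\sum\sigma_i=0$ and $\sum\sigma_i^2=m$. Fix such a $\sigma$ and put

$$
G=\sum_i\sigma_i\operatorname{tr}Y_iY_i^*,\qquad\text{so that}\qquad\langle\Xi,O\sigma O^*\rangle=\frac{mG}{\sqrt{2\mathcal V}}.\tag{A.2}
$$

Note that $|G|\le CN$, and that $EG=0$ by symmetry.

For a tuple $y$, define $\Phi B=\sum y_iBy_i^*$ and $\Psi A=\sum y_i^*Ay_i$. For pairs $u=(u_1,u_2)$, define

$$
v=\Big(\sum\sigma_iy_iy_i^*,\ \sum\sigma_iy_i^*y_i\Big),\qquad \mathcal Du=(u_1y_i+y_iu_2)_i,\qquad \mathcal Lu=(bu_1+\Phi u_2,\ \Psi u_1+au_2).
$$

If (A.1) holds with $\le$, then $\mathcal D^*\mathcal D\le\mathcal L\le a+b$. For balanced tuples, $\mathcal L=\mathcal D^*\mathcal D$. We approximate a solution of $\mathcal Lu=v$ by the following polynomials in $y$:

$$
u^{(r)}=\frac1{a+b}\sum_{j<r}\Big(1-\frac{\mathcal L}{a+b}\Big)^jv,\qquad u-u^{(r)}=\Big(1-\frac{\mathcal L}{a+b}\Big)^ru.\tag{A.3}
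$$

**The free limit.** The tuple $X$ converges to a rectangular circular family $x_i=e_1x_ie_2$ in a $C^*$-algebra with faithful trace $\tau$, where $\tau e_1=a$ and $\tau e_2=b$. For every polynomial $Q$ we have $\tau Q(X)\to\tau Q(x)$ in every $L^r$, $r<\infty$, and $\|Q(X)\|\to\|Q(x)\|$ in probability. The norm statement is the strong asymptotic freeness of GOE and deterministic matrices (Fan et al., 2021), applied to off-diagonal blocks. The trace of a word in $x$ is a sum over the noncrossing pairings that match each $x_i$ with an $x_i^*$. The weight of a pairing does not depend on the indices.

The Wick product $W$ of an alternating word fixes $e_1$, $e_2$ and single letters, and satisfies

$$
x_iW(x_j^*w)=W(x_ix_j^*w)+b\,1_{i=j}W(w),\qquad x_i^*W(x_jw)=W(x_i^*x_jw)+a\,1_{i=j}W(w).\tag{A.4}
$$

The same rules hold for multiplication on the right. Wick products are orthogonal. The squared $L^2$ norm is $1$ for odd length, and $\tau e_j$ for even length in the corner $e_j$. For a tensor $f$ of order $l$, let $W_j(f)$ be the combination, with coefficients $f$, of the Wick products starting in the corner $e_j$. Splitting it into $l+1$ products of creation and annihilation operators gives the inequality of Bożejko (1999):

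$$
\|W_j(f)\|\le C(l+1)\|f\|.\tag{A.5}
$$

**Planar and marked tensors.** For a noncrossing pairing $\pi$ of $2k$ points, let $[\pi](i_1,\dots,i_{2k})$ be the indicator that paired indices agree. We call linear combinations of these tensors *planar*. Multiplying $[\pi]$ by $\sigma_i$, where $i$ is the index on one chosen pair, gives a *marked pairing*. We call linear combinations of marked pairings *marked*.

A polynomial is planar if its coefficient tensors are planar. By (A.4), it is equivalent to ask this of its Wick coefficients. Planar polynomials form a $*$-algebra. If $A_0,A_1,\dots$ are norm limits of planar polynomials, then

$$
(i_1,\dots,i_{2k})\mapsto\tau(A_0x_{i_1}A_1x_{i_2}^*\cdots x_{i_{2k}}^*)\quad\text{is planar.}\tag{A.6}
$$

To see this, draw the coefficient pairings below a line and the pairing from the trace above it. The paths joining the free indices do not cross, and each closed loop contributes a factor $m$.

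**Hermite expansions.** For $f$ of order $2k$, let $H(f)$ be the component of Hermite degree $2k$ of $\sum f(\mathbf i)\operatorname{tr}(X_{i_1}X_{i_2}^*\cdots X_{i_{2k}}^*)$. Call $f$ *symmetric* if it is unchanged by even rotations and by reversal. Symmetrizing $f$ does not change $H(f)$. Let $\delta$ be the Gaussian divergence, defined by $E[F\delta(V)]=E\langle\nabla F,V\rangle$. Then

$$
\delta\big((W_1(f(\cdot,i))(X))_i\big)=H(f)+o_{L^2}(1),\qquad EH(f)H(f')\to2k\langle f,f'\rangle\ \text{ for symmetric }f.\tag{A.7}
$$

Both statements follow from the Gaussian pairing formula. Taking the top Hermite component forbids pairs inside a word, and only noncrossing pairings survive in the limit. Hence $W(w)(X)$ differs from the entrywise top component of $w(X)$ by $o(1)$ in $E\|\cdot\|_2^2$. For that component the first identity is exact, and $\delta$ is bounded on polynomials of bounded degree. In the second statement, the surviving pairings are the $k$ rotations and the $k$ reflections.

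Call a field *vertical* if it has the form $V_i=Q_1(X)X_i+X_iQ_2(X)$ with fixed polynomials $Q_1,Q_2$.

**Lemma A.1.** *If $V$ is a tuple of fixed polynomials in $X$, then $\delta(V)$ is asymptotically centered normal. If $V$ is vertical, then $\delta(V)$ is uncorrelated with every square-integrable invariant statistic, and is asymptotically independent of every tight sequence of invariant statistics.*

*Proof.* Put $R=\delta(V)$. By (A.7), $\Gamma=\langle\nabla R,V\rangle$ is the normalized trace of a polynomial, up to $o_{L^2}(1)$. It therefore converges in $L^2$ to the constant $\Gamma_\infty=\lim ER^2$.

If $V$ is vertical, $\psi$ is invariant and $F$ is smooth with derivatives of polynomial growth, then

$$
E[\psi FR]=E[\psi\langle\nabla F,V\rangle].
$$

No smoothness of $\psi$ is needed. For each matrix unit $B$, substitute $X\mapsto e^{tB}X$ or $X\mapsto Xe^{tB}$ in the Gaussian integral, which leaves $\psi$ unchanged, and differentiate at $t=0$. For $\psi=1$ the identity holds for every $V$.

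Taking $F=1$ gives zero correlation. Taking $F=e^{itR}$ gives $\frac d{dt}E[\psi e^{itR}]=-tE[\psi\Gamma e^{itR}]$. Hence $E[\psi e^{itR}]=e^{-t^2\Gamma_\infty/2}E\psi+o(1)$, uniformly over $|\psi|\le1$. ∎

## B Traces on the balanced algebra

The tensors $[\pi]$ are linearly independent for $m\ge2$ (Di Francesco et al., 1997). The marked pairings are linearly independent for $m\ge3$, as follows. The orthogonal conjugates of $\sigma$ span the traceless symmetric matrices. A linear relation therefore remains valid when $\sigma$ is replaced by $E_{13}+E_{31}$. Evaluate it with the index $3$ in position $l$ and indices in $\{1,2\}$ elsewhere. Together with the exchange $1\leftrightarrow2$, this gives a relation among the $[\pi]$ for $m=2$. So all coefficients whose marked pair contains $l$ vanish.

Let $\mathcal B(a,b)$ be the algebra generated by $y_i=e_1y_ie_2$ and $y_i^*=e_2y_i^*e_1$ subject to (A.1), where for now $a,b$ are arbitrary complex numbers. We consider functionals $\phi$ that vanish on odd words. Such a functional has the moment tensors

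$$
\phi_k(\mathbf i)=\phi(y_{i_1}y_{i_2}^*\cdots y_{i_{2k}}^*),\qquad \phi_k'(\mathbf i)=\phi(y_{i_1}^*y_{i_2}\cdots y_{i_{2k}}).
$$

Summing a word against $[\pi]$ gives a multiple of $e_1$ or $e_2$. Summing against a marked pairing gives a multiple of one of $v_1,v_2,\Psi v_1,\Phi v_2,\Phi\Psi v_1,\dots$. By linear independence, arbitrary values on these expressions define unique planar, respectively marked, moment tensors. They respect (A.1), because contracting adjacent indices preserves both classes of tensors.

We define a planar functional $T$ and marked functionals $U,S$ by

$$
\begin{aligned}
&Te_1=a,\quad Te_2=b;\\
&Uv_1=Uv_2=1,\quad U\Phi B=aUB,\quad U\Psi A=bUA;\\
&Sv_1=0,\quad Sv_2=-ab,\quad S\Phi B=aSB+T(v_2B),\quad S\Psi A=bSA-T(v_1A).
\end{aligned}
$$

Then $T$ and $U$ are traces with symmetric moment tensors, and

$$
S(y_iw)-S(wy_i)=\sigma_iT(y_iw),\qquad S(y_i^*w)-S(wy_i^*)=-\sigma_iT(y_i^*w).\tag{B.1}
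$$

Indeed, the defect in each identity is a planar or marked tensor, so it suffices to test it on pairings. A pairing reduces the word to $\sum_iy_iBy_i^*A$. A mark can lie on the index $i$, in $B$, or in $A$, and these three cases are the three defining rules. Reversal symmetry follows from uniqueness.

**Lemma B.1.** *Let $a,b>0$, $ab=1$ and $a^2+b^2=\kappa<m$. Then*

$$
\|T_k\|^2\le C(k+1)\Big(\frac{\kappa+2}{m+2}\Big)^k,\qquad \sum_{k\ge1}\frac{\|U_k\|^2}k=\frac1{m\mathcal E}.
$$

*Proof.* We use two symmetries of the parameters $(a,b)$.

*Castling.* The corner $e_1\mathcal Be_1$ is generated by $P_{ij}=y_iy_j^*$, with relations $\sum P_{ii}=b$ and $P^2=aP$. The substitution $P\mapsto aI-P$ identifies it with the corner for $(a,ma-b)$. It preserves planar and marked functionals, and it changes the sign of $v_1$.

A planar functional on the corner is determined by its value at $e_1$. A marked trace is determined by its value at $v_1$, since unmarked cyclically adjacent pairs can be removed one at a time. Hence castling sends $T$ to $T$ and $U$ to $-U$. It also sends $S$ to $S$. Both versions satisfy $S(P_{ij}w-wP_{ij})=(\sigma_i-\sigma_j)T(P_{ij}w)$, so they differ by a marked trace vanishing at $v_1$. Finally, castling fixes the element

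$$
\xi=ab-\sum_{i,j}P_{ij}\otimes P_{ij},\qquad\text{for which}\qquad(\phi\otimes\chi)\big((ab-\xi)^k\big)=\langle\phi_k,\chi_k\rangle .
$$

*Transposition.* Exchanging $y$ with $y^*$ exchanges $a$ with $b$, and preserves $T$ and $U$. By (B.1), the functional $S$ for $(b,a)$ corresponds to $-(S+abU)$.

*Parametrization.* Put $a=\zeta+\zeta^{-1}$, $b=\rho\zeta+(\rho\zeta)^{-1}$ and $z=\rho\zeta^2$. Then

$$
ab=J(z):=m+z+z^{-1},\qquad b^2-a^2=(\rho-\rho^{-1})(z-z^{-1}),\qquad \frac ab=\frac{z+\rho}{1+\rho z}.
$$

Castling is $\zeta\mapsto1/\zeta$, and transposition is $z\mapsto1/z$. Fix a polynomial $F$. The values of $T\otimes T$, $S\otimes U$ and $U\otimes U$ at $F(\xi)$ are even polynomials in $(a,b)$, hence Laurent polynomials in $\zeta^2=z/\rho$. Call them $f$, $f_1$ and $f_2$.

Castling gives $f(1/t)=f(t)$ and $f_1(1/t)=-f_1(t)$. The polynomial $f_2$ is invariant under both symmetries, so it is constant. Also $f(-1)=0$, because $T$ vanishes on the first corner when $a=0$.

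Transposition changes only the term $k=0$ of $f$. Therefore

$$
f(\rho z)-f(z/\rho)=g(z):=(\rho-\rho^{-1})(z-z^{-1})F(J(z)).\tag{B.2}
$$

For $k\ge1$, expanding $T_k$ in pairings shows that $ab\langle\sigma_{i_1}T_k,U_k\rangle=\langle T_k,T_k\rangle$. Pairing (B.1) with $U_k$ and using transposition thus gives

$$
f_1(z/\rho)-f_1(\rho z)+J(z)f_2=\frac{f(z/\rho)}{J(z)}-\frac{z+\rho}{1+\rho z}F(J(z)).\tag{B.3}
$$

*The value of $f_2$.* Write $\oint$ for the average over $|z|=1$. We have

$$
\frac{\rho-\rho^{-1}}{J(z)}=\frac1{1+z/\rho}-\frac1{1+\rho z}.
$$

Since $f(t)/(1+t)$ is a Laurent polynomial, its averages at $t=z/\rho$ and at $t=\rho z$ agree. By (B.2),

$$
\oint\frac{f(z/\rho)}{J(z)}=\oint\frac{(z-z^{-1})F(J(z))}{1+\rho z}.
$$

Averaging (B.3) now yields

$$
mf_2=-\oint z^{-1}F(J(z)).\tag{B.4}
$$

*Conclusion.* Let $J_0=(m^2-4)/(m-\kappa)\ge m+2$. Multiplying the pair $(a,b)$ of the lemma by $\sqrt{J_0}$ puts it on our curve, at a point $z_0>0$ with $J(z_0)=J_0$. By transposition we may assume $z_0\ge1$. This rescaling multiplies $\|T_k\|^2$ by $J_0^{k+1}$ and $\|U_k\|^2$ by $J_0^{k-1}$.

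Take $F(\xi)=(J_0-\xi)^k$. Since $J(z)=\rho(1+z/\rho)(1+1/(\rho z))$, Equation (B.4) gives

$$
m\sum_k\frac{\|U_k\|^2}k=J_0\oint z^{-1}\log\frac{J(z)}{J_0}=\frac{J_0}\rho=\frac1{\mathcal E}.
$$

Next, let $\hat g_j$ be the Laurent coefficients of $g$. From (B.2) and $f(-1)=0$,

$$
f(t)=\sum_{0<|j|\le k+1}\hat g_j\,\frac{t^j-(-1)^j}{\rho^j-\rho^{-j}} .
$$

Hence $|f|\le C(k+1)(J_0-m+2)^k$ on $[1/\rho,\rho]$. A bounded number of applications of (B.2), at points $z\in[1,z_0]$, extends this bound to $f(z_0/\rho)$. Finally, $(J_0-m+2)/J_0=(\kappa+2)/(m+2)$. ∎

## C The likelihood equations in the limit

From here on, $ab=1$ again.

**Lemma C.1.** *There are positive invertible $\Omega_1,\Omega_2$, which are norm limits of planar polynomials in $x$, such that $\Omega_1^{1/2}x\,\Omega_2^{1/2}$ is balanced and has moments $T$. They satisfy $\tau_j\Omega_j=(m-\kappa)^{-1/2}$.*

*Proof.* Before normalizing, put

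$$
\Omega_1=b^{-1}\sum_{k\ge0}(-1)^kW_1(T_k'),\qquad \Omega_2=a^{-1}\sum_{k\ge0}(-1)^kW_2(T_k).
$$

By Lemma B.1 and (A.5), both series converge geometrically in norm. This also justifies the termwise operations below.

*Positivity.* Take any balanced tuple $y$ in a $C^*$-algebra, for instance an ultraproduct of the matrices $Y$. Put $\mathbb X=\sum_i(y_i^*\otimes x_i+y_i\otimes x_i^*)$. Let $C_l$ be the Chebyshev polynomials, with $C_0=1$, $C_1(t)=t$ and $tC_l=C_{l+1}+C_{l-1}$. By (A.4), on the corner $e_2\otimes e_1$,

$$
C_{2k}(\mathbb X)=\sum_{\mathbf i}y_{i_1}^*y_{i_2}\cdots y_{i_{2k}}\otimes W(x_{i_1}x_{i_2}^*\cdots x_{i_{2k}}^*).
$$

The operator $(1-r)\big((1-r)^2+r\mathbb X^2\big)^{-1}$ is positive for $0\le r<1$, and equals $\sum_k(-r)^kC_{2k}(\mathbb X)$ for small $r$.

Apply a state of the corner $e_2$ to the first factor. To the second factor apply the conditional expectation onto the von Neumann algebra generated by the planar polynomials, which projects each Wick coefficient onto the planar tensors. The result is $b^{-1}\sum_k(-r)^kW_1(T_k')$. By analytic continuation it is positive for all $0\le r<1$. Thus $\Omega_1\ge0$, and likewise $\Omega_2\ge0$.

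*The element $Z=\Omega_1\sum_ix_i\Omega_2x_i^*$ is scalar.* Define derivations by $d_1x_i=e_1\otimes x_i$, $d_2x_i=x_i\otimes e_2$ and $d_jx_i^*=0$. Induction from (A.4) gives, for letters $\ell_1,\dots,\ell_l$,

$$
d_jW(\ell_1\cdots\ell_l)=\sum_tW(\ell_1\cdots\ell_{t-1})\,(d_j\ell_t)\,W(\ell_{t+1}\cdots\ell_l).
$$

Suppose that $Q=\sum_w\phi(w)W(w)$. The coefficients of $W(w)\otimes W(w')$ in $d_1Q$ and in $d_2Q$ are, respectively,

$$
1_{w'\ne\emptyset}\,\phi(ww')+b\sum_i\phi(wx_ix_i^*w'),\qquad 1_{w\ne\emptyset}\,\phi(ww')+a\sum_i\phi(wx_i^*x_iw').\tag{C.1}
$$

With (A.1), this gives

$$
d_1\Omega_1=-\Omega_1\otimes e_1,\qquad d_2\Omega_2=-e_2\otimes\Omega_2,\qquad d_1\Omega_2=d_2\Omega_1=0 .
$$

The product rule now gives $d_1Z=d_2Z=0$. A planar tensor whose adjacent contractions all vanish is zero. So (C.1) shows, by induction on the length, that all nonconstant Wick coefficients of $Z$ vanish.

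*Its value.* Let $\partial_i$ be the derivation with $\partial_ix_j=1_{i=j}\,e_1\otimes e_2$ and $\partial_ix_j^*=0$. The pairing formula says that $\tau(Qx_i^*)=(\tau\otimes\tau)\partial_iQ$. Since $T$ is a trace,

$$
\sum_i\big((\tau\otimes\mathrm{id})\partial_i\Omega_1\big)x_i=\frac ab\sum_{k\ge1}(-1)^k\big(W_2(T_k)+W_2(T_{k-1})\big)=-\frac{a^2}b\,e_2 .
$$

Use this, and its analogue for $\Omega_2$, with $Q=\Omega_1x_i\Omega_2$. We obtain $\tau Z=m-a^2-b^2$, so $Z=(m-\kappa)be_1$. Symmetrically, $\Omega_2\sum x_i^*\Omega_1x_i=(m-\kappa)ae_2$.

Hence both $\Omega_j$ are invertible, and dividing them by $\sqrt{m-\kappa}$ gives a balanced tuple. Its moments are planar by (A.6), so they equal $T$. ∎

For a projection, let $|\cdot|$ denote its rank divided by the ambient dimension.

**Lemma C.2.** *There are $\iota,c,C>0$ such that, with probability tending to one, $\|X_i\|\le C$ and*

$$
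\|EXF\|_2^2\ge c\min(|E|,|F|)\quad\text{whenever}\quad|E|+|F|\ge1-\iota\min(|E|,|F|),\tag{C.2}
$$

*for all orthogonal projections $E$ on $\mathbb R^p$ and $F$ on $\mathbb R^q$.*

*Proof.* The bound on $\|X_i\|$ follows from norm convergence. Choose $\iota\le1$ with $(1+\iota)\kappa<m$. Let $E,F$ have ranks $r,l\ge1$. The condition in (C.2) implies

$$
r(p-r)+l(q-l)\le(1+\iota)(p/q+q/p)\,rl,\qquad \max(|E|,|F|)\ge1/3 .
$$

Such pairs have an $\epsilon$-net, in operator norm, of size at most $(C/\epsilon)^{r(p-r)+l(q-l)}$ (Szarek, 1982).

Suppose that $\|X_i\|\le C$ and that (C.2) fails with $c=\epsilon^2$. Then some pair in the net has $\|EXF\|_2^2\le C\epsilon^2\min(|E|,|F|)$. For a fixed pair, $N^2\|EXF\|_2^2$ is $\chi^2_{mrl}$, so this has probability at most $(C\epsilon)^{mrl}$. The union bound is $\sum_{r,l}(C\epsilon^c)^{rl}$. It tends to zero for small $\epsilon$, because $rl\ge cN$. ∎

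Property (C.2) survives, with another constant, under small perturbations in operator norm. It also survives multiplication on either side by matrices with bounded norm and bounded inverse.

Given a tuple and symmetric matrices $\lambda$ on $\mathbb R^p$ and $\mu$ on $\mathbb R^q$, we form an *eigenvector graph*. Its vertices are orthonormal eigenvectors of $\lambda$ and $\mu$, with masses $1/p$ and $1/q$, and each carries its eigenvalue. The edge between $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R^q$ has weight $N^{-1}\sum_i(\alpha^*X_i\beta)^2$. For a bounded tuple, the degree of a vertex is at most $C$ times its mass.

Under (C.2), a vertex set of mass $M\le1$ has boundary weight at least $cM/2$. Indeed, one of the two blocks forming its boundary has $|E|+|F|\ge1$ and $\min(|E|,|F|)\ge M/2$. Cheeger's inequality, with $(\lambda,\mu)=(u_1,-u_2)$, then gives

$$
\|\mathcal Du\|_2^2\ge c\|u\|_2^2\quad\text{for symmetric }u_1,u_2\text{ of trace zero.}\tag{C.3}
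$$

By polynomial approximation and norm convergence, (C.3) also holds in the real $C^*$-algebra of $x$ for every tuple $AxB$. The constant depends only on bounds for $A^{\pm1}$ and $B^{\pm1}$.

**Lemma C.3.** *The limits $\psi_j=\lim_rT(u_j^{(r)}v_j)$ exist, and $1-\psi_1-\psi_2=\mathcal H$.*

*Proof.* *A duality.* Let $w_i=e^{t\sigma_i}$ and $\mathbb X=\sum_i\sqrt{w_i}\,(x_i^*\otimes x_i+x_i\otimes x_i^*)$, acting on the corner $e_2\otimes e_1+e_1\otimes e_2$. For large $|z|$, let $\mathsf g=\mathsf g_1+\mathsf g_2$ be the small solution of

$$
\mathsf g_1^{-1}=z-a\sum w_ix_i\mathsf g_2x_i^*,\qquad \mathsf g_2^{-1}=z-b\sum w_ix_i^*\mathsf g_1x_i .
$$

Multiplying by $z-\mathbb X$ and using (A.4) verifies that

$$
(z-\mathbb X)^{-1}=\sum\sqrt{w_{i_1}\cdots w_{i_l}}\;\mathsf g\ell_1^*\mathsf g\cdots\ell_l^*\mathsf g\otimes W(\ell_1\cdots\ell_l).
$$

The sum is over alternating words $\ell_1\cdots\ell_l$ with indices $i_1,\dots,i_l$. The empty words contribute $\mathsf g_2\otimes e_1+\mathsf g_1\otimes e_2$.

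Thus $\mathsf g$ is the normalized partial trace of the resolvent over the second factor. Since $\mathbb X$ is symmetric in the two factors, $\mathsf g$ is also the partial trace over the first. Compute the latter from the series, and compare the Wick coefficients of lengths $0$ and $2$. Then continue analytically to $z=i\eta$ with $\eta>0$, where $\mathsf g_j=-iA_j$ and $A_j$ is positive. This gives

$$
A_1^{-1}=\eta+a\sum w_ix_iA_2x_i^*,\qquad A_2^{-1}=\eta+b\sum w_ix_i^*A_1x_i,\tag{C.4}
$$

$$
\tau_1A_1=\tau_2A_2=:\omega,\qquad \tau_1\big(A_1(x_ix_i^*-b)\big)=-w_i\,\tau_2(A_2^2x_i^*A_1x_i).\tag{C.5}
$$

The $A_j$ are partial traces of $\eta(\eta^2+\mathbb X^2)^{-1}$. So they are smooth in $t$, and at $t=0$ they are norm limits of planar polynomials.

*Uniform bounds at $t=0$.* Put $B_j=\Omega_j^{-1/2}A_j\Omega_j^{-1/2}$ and $M=\|B_1\|$. Equations (C.4) and Lemma C.1 give $B_2^{-1}\le M+\eta\|\Omega_2\|$, and then

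$$
\frac1M\ge\frac\eta{\|\Omega_1^{-1}\|}+\frac1{M+\eta\|\Omega_2\|}.
$$

Hence $M^2\le\|\Omega_1^{-1}\|\|\Omega_2\|$. By symmetry and (C.4), all $A_j^{\pm1}$ are bounded uniformly in $\eta\le1$.

The tuple $y=A_1^{1/2}xA_2^{1/2}$ therefore satisfies (A.1) with $\le$ and with error $O(\eta)$. A planar tensor is determined by its contractions. So (A.6) gives, for every fixed polynomial $Q$ in the corner $e_j$,

$$
\tau\big(A_j^{\pm1}Q(y)\big)=\tau_j(A_j^{\pm1})\,T(Q)+O(\eta).\tag{C.6}
$$

The same holds with $e_j$ in place of $A_j^{\pm1}$.

*Differentiation.* At $t=0$, write $\dot A_j=-A_j^{1/2}u_jA_j^{1/2}$. Differentiating (C.4) gives $\mathcal Lu=v$. The components of every $\mathcal L^ku$ have trace zero, because their traces are linear in $\sigma$ and invariant under permutations of the indices. By (C.3) and (A.3), $u^{(r)}\to u$ geometrically in $L^2$, uniformly in $\eta$. Hence the $\psi_j$ exist, and (C.6) extends, with error $o(1)$ as $\eta\to0$, to expressions linear in $u$.

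Summing (C.5) over $i$ gives $b\,\tau_2(A_2^{-1})=(mb-a)\omega+O(\eta)$. Now multiply (C.5) by $\sigma_i$, sum, and differentiate:

$$
b\sum_i\sigma_i\tau(A_2^{-1}y_i^*u_1y_i)=a\Big[\sum_i\sigma_i^2\tau(A_2y_i^*y_i)-\sum_i\sigma_i\tau(A_2y_i^*u_1y_i)-\tau\big(A_2(u_2v_2+v_2u_2)\big)\Big].
$$

Divide by $\omega$ and let $\eta\to0$. This gives $(mb-a)\psi_1=a(1-\psi_1-2\psi_2)$. Together with the transposed identity, we have

$$
m\psi_1+2\gamma\psi_2=\gamma,\qquad m\psi_2+2\gamma^{-1}\psi_1=\gamma^{-1}.
$$

Therefore $\psi_1+\psi_2=(m\kappa-4)/(m^2-4)=1-\mathcal H$. ∎

## D Approximation for finite matrices

**Proposition D.1.** *Under the null model, the following hold.*

*(i) For every $\epsilon_0>0$ there are finitely many fixed marked tensors $f_k$ with $\limsup\|G-\sum_kH(f_k)\|_{L^2}\le\epsilon_0$.*

*(ii) $E[GH(\sigma)]\to2\mathcal H$.*

*(iii) $\tau_1(g_1^*g_1)\,\tau_2(g_2g_2^*)\to1/(m-\kappa)$ in probability, and $\|g_1\|_4\|g_2\|_4=O_P(1)$.*

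*Proof.* Fix a small $\epsilon>0$. Choose self-adjoint planar polynomials $Q_j$ within $\epsilon$ of $\Omega_j^{1/2}$, and put $X'=Q_1(X)XQ_2(X)$. Let $\mathcal G$ be the event on which $X$ and $Q_j(X)^{\pm1}$ are bounded by $C$, and $X'$ satisfies (C.2) and is balanced up to $C\epsilon$ in operator norm. Its probability tends to one.

After adjusting the constants, these properties hold on a Frobenius neighborhood $\mathcal G'$ of $\mathcal G$ whose radius does not depend on $N$. Steps 1–3 take place on $\mathcal G'$. Their constants do not depend on $\epsilon$.

*Step 1: the exact solution is close to $X'$.* The function $\|e^{-\lambda/2}X'e^{\mu/2}\|_2^2$ is coercive on pairs of traceless symmetric matrices. Otherwise a limit of normalized pairs would give $EX'F=0$ for nonzero projections with $|E|+|F|\ge1$. A minimizer, after rescaling, gives a balanced tuple $Y=e^{-\lambda/2}X'e^{\mu/2}$.

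Add a common constant to $\lambda$ and $\mu$ so that $0$ is a median in the eigenvector graph of $X'$. Let $\pi_{\alpha\beta}$ be its edge weights. For $t\ge0$, let $M(t)$ be the mass of the vertices with value above $t$. Compare the row and column sums of $X'$ and $Y$ over this set. The internal edges cancel, and the boundary terms all have the same sign. Hence

$$
\sum_{\text{boundary}}\pi_{\alpha\beta}\,|e^{\mu_\beta-\lambda_\alpha}-1|\le C\epsilon M(t).
$$

The total boundary weight is at least $cM(t)$. For a large constant $C_1$, at least half of it therefore lies on edges with $|\lambda_\alpha-\mu_\beta|\le C_1\epsilon$. The degree bound gives $M(t+C_1\epsilon)\le(1-c)M(t)$. Treating the lower tail in the same way, we obtain

$$
\operatorname{mass}\{|\text{value}|>t\}\le Ce^{-ct/\epsilon},\qquad \|e^{-\lambda/2}-1\|_8+\|e^{\mu/2}-1\|_8\le C\epsilon.\tag{D.1}
$$

Since $\epsilon$ is arbitrary, Lemma C.1 now gives (iii). It also shows that the moments of $Y$ converge to $T$ in probability.

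*Step 2: the linearized equations.* Let $|E|+|F|\ge1$ and $M=\min(|E|,|F|)>0$. Intersect the ranges of $E$ and $F$ with the spectral subspaces on which $|\lambda|,|\mu|\le C\epsilon\log(2/M)$. By (D.1), this loses at most $\iota M/8$ of each relative rank. Applying (C.2) to $X'$ gives, for small $\epsilon$,

$$
\|EYF\|_2^2\ge cM^{1+C\epsilon}\ge cM^{11/10}.
$$

Consequently, on symmetric pairs, the kernel of the operator $\mathcal L$ of $Y$ is spanned by $(e_1,-e_2)$. The boundary identity of Step 1, applied to two balanced scalings, shows that $Y$ is unique up to orthogonal factors. By the implicit function theorem, $G$ is smooth on $\mathcal G'$.

Since $v=\mathcal D^*(\sigma Y)$, we can solve $\mathcal Lu=v$. Choose the solution for which $(u_1,-u_2)$ has median zero. In the eigenvector graph of $Y$ and $(\lambda,\mu)=(u_1,-u_2)$, summing this equation over a level set of mass $M$ gives

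$$
\sum_{\text{boundary}}\pi_{\alpha\beta}\,|\lambda_\alpha-\mu_\beta|\le CM .
$$

As in Step 1, raising the level by $CM^{-1/10}$ lowers the mass by at least $cM^{11/10}$. Halving the mass thus takes a rise of at most $CM^{-1/5}$. Hence the tail mass at level $t$ is at most $Ct^{-5}$, and $\|u\|_4\le C$.

*Step 3: the gradient.* Put $V=\sigma Y-\mathcal Du$. This is the projection of $\sigma Y$ onto the orthogonal complement of the image of the symmetric pairs under $\mathcal D$. Differentiating (A.1) shows that, up to rotations that leave $G$ unchanged, $dY$ is the same projection of $g_1\,dX\,g_2$. Therefore

$$
\nabla G=2g_1^*Vg_2^*,\qquad g_1=e^{-\lambda/2}Q_1,\quad g_2=Q_2e^{\mu/2},
$$

with $\lambda,\mu$ from Step 1.

Let $V^{(r)}=\sigma Y-\mathcal Du^{(r)}$, which is a polynomial in $Y$. By (A.3) and the spectral theorem,

$$
\|V-V^{(r)}\|_2\le Cr^{-1/2},\qquad |\langle v,u-u^{(r)}\rangle|\le C/r.\tag{D.2}
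$$

Use Hölder's inequality, (D.1) and $\|V\|_4\le C$. Writing $P(X)=2Q_1V^{(r)}(X')Q_2$, we get

$$
\|\nabla G-P(X)\|_2\le Cr^{-1/2}+C_r\epsilon+o(1).\tag{D.3}
$$

Here $C_r$ may also depend on $r$, and the $o(1)$ accounts for using the limits of $a,b$ in $P$. The coefficient tensors of $P_i$, with $i$ appended as the last index, are marked.

*Step 4: conclusion.* Let $\chi$ be a Lipschitz function of the distance to $\mathcal G$ that equals $1$ on a smaller neighborhood and is supported in $\mathcal G'$. Gaussian concentration shows that $\Pr(\chi\ne1)$ is exponentially small in $N$. Since $|G|\le CN$, we have $\chi G-G\to0$ in $L^2$, and (D.3) holds in mean square for $\nabla(\chi G)$.

Let $\mathsf N=\delta\nabla$, which multiplies each Hermite component by its degree. Then $F-EF=\mathsf N^{-1}\delta(\nabla F)$, and $\mathsf N^{-1}\delta$ is a contraction in $L^2$. By (A.7), $\mathsf N^{-1}\delta(P)$ is a finite sum of terms $H(f_k)$ with marked $f_k$, up to $o_{L^2}(1)$. Choosing $r$ large and then $\epsilon$ small proves (i).

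For (ii), note that $H(\sigma)=\delta(\sigma X)$. Hence

$$
E[GH(\sigma)]=2E[\chi\langle V,\sigma Y\rangle]+o(1),\qquad \langle V,\sigma Y\rangle=\|\sigma Y\|_2^2-\langle u,v\rangle .
$$

The last quantity is bounded. By (D.2) and Step 1, it converges in probability to $1-\psi_1-\psi_2$, which equals $\mathcal H$ by Lemma C.3. ∎

## E Proofs of Sections 3 and 4

**Proof of Theorem 1.** Apply (A.4) and (A.7) to the vertical fields $W_1(f)X_i$ and $X_iW_2(f)$. Modulo vertical divergences and $o_{L^2}(1)$, they show that deleting a summed adjacent pair $X_iX_i^*$ from the word defining $H$ produces a factor $-a$, and deleting $X_i^*X_i$ produces a factor $-b$.

Deleting unmarked cyclically adjacent pairs reduces any marked pairing to $\sigma$. Apart from the signs, the same factors arise when the pairing is evaluated on $U_k'$. So for every marked $f$ of order $2k$ there is a vertical $V$ with

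$$
H(f)=(-1)^{k-1}\langle f,U_k'\rangle H(\sigma)+\delta(V)+o_{L^2}(1).\tag{E.1}
$$

Since $G$ is invariant, Lemma A.1 and Proposition D.1(ii) give

$$
E[GH(f)]\to2\mathcal H(-1)^{k-1}\langle f,U_k'\rangle .
$$

By (A.7), this determines the projection of $G$ onto the statistics $H(f)$ with marked $f$. By Proposition D.1(i), these projections exhaust $G$. Therefore

$$
\lim_{L\to\infty}\limsup_{N\to\infty}\Big\|G-\mathcal H\sum_{k\le L}\frac{(-1)^{k-1}}kH(U_k')\Big\|_{L^2}=0.\tag{E.2}
$$

By Lemmas A.1 and B.1, $G$ is asymptotically centered normal with variance

$$
2\mathcal H^2\sum_k\frac{\|U_k\|^2}k=\frac{2\mathcal H^2}{m\mathcal E}=\frac{2\mathcal V}m .
$$

Equation (A.2) and the Cramér–Wold device give $\Xi\to\mathbf Z$. Finally, $t_i=n\,\Xi_{ii}/\sqrt{m(m-1)}$. The diagonal entries of $\mathbf Z$ have variance $m(m-1)/n^2$ and covariance $-(m-1)/n^2$. ∎

**Proof of Theorem 2.** Insert (E.1) into (E.2). The coefficient of $H(\sigma)$ becomes $\mathcal H/(m\mathcal E)=1/\rho$. Thus $H(\sigma)-\rho G$ is approximated arbitrarily well by vertical divergences. The statistic $H(I_m)=\delta(X)$ is itself a vertical divergence.

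*Scale outliers.* Choose $O$ so that $\tilde K=O^*KO=\theta_1\sigma+\theta_2I_m$, and hence $K^\circ=\theta_1O\sigma O^*$. Expanding the Gaussian density, the likelihood ratio $\Lambda$ of the whole tuple $X$ satisfies

$$
\log\Lambda=\frac{H(\tilde K)}{\sqrt2}-\frac{\|\tilde K\|^2}2+o_P(1),\qquad E\Lambda^2\to e^{\|\tilde K\|^2}.
$$

Write $H(\tilde K)=\theta_1\rho G+R$. By Lemma A.1, $R$ is asymptotically normal and independent of every tight sequence of invariant statistics. Its limiting variance is $2\|\tilde K\|^2-2\mathcal E\|K^\circ\|^2$.

Put $\Lambda^*=\exp(\theta_1\rho G/\sqrt2-\mathcal E\|K^\circ\|^2/2)$. Since $\Lambda$ is uniformly integrable, we may integrate out $R$ along subsequences. For every fixed $M$, and all invariant $\psi_N$ with $|\psi_N|\le1_{|G|\le M}$, this gives

$$
E[\psi_N(\Lambda-\Lambda^*)]\to0 .
$$

Now $\Lambda_K$ is the conditional expectation of $\Lambda$ given the invariant events. Taking $\psi_N=\operatorname{sign}(\Lambda_K-\Lambda^*)\,1_{|G|\le M}$ shows that $\Lambda_K-\Lambda^*\to0$ in probability. By (A.2), this is the stated expansion. Le Cam's third lemma gives the limit under the alternative.

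*Diffuse shifts.* Replace the $\Delta_i$ by their $m$ contrasts under $O$. The law of an invariant statistic is unchanged if we further replace $\Delta_i$ by $A\Delta_iB$, with $A$ and $B$ independent and Haar distributed on $O(p)$ and $SO(q)$. Let $\tilde\Lambda$ be the likelihood ratio of this mixture. It suffices to show that $E(\tilde\Lambda-\Lambda)^2\to0$.

Here $\tilde K\ge0$, so $\Lambda$ is the likelihood ratio of a Gaussian mixture of shifts. Therefore

$$
E\Lambda\tilde\Lambda=\exp\Big(\sum_{i,j}\tilde K_{ij}\operatorname{tr}(\Delta_i^*\Delta_j)/\sqrt{2pq}\Big)\to e^{\|\tilde K\|^2}.
$$

Next, $E\tilde\Lambda^2=E\exp\operatorname{tr}(AF)$, where $F=\sum_i\Delta_iB\Delta_i^*$. The function $\|F\|_F/\sqrt p$ of $B$ has mean square

$$
\frac1{pq}\sum_{i,j}\operatorname{tr}(\Delta_i^*\Delta_j)^2\to2\|\tilde K\|^2,
$$

and its Lipschitz constant is $o(\sqrt N)$. Concentration on $SO(q)$ makes it sub-Gaussian about its mean, with a scale tending to zero.

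Given $F\ne0$, the variable $\sqrt p\operatorname{tr}(AF)/\|F\|_F$ tends to a standard normal variable, uniformly in $F$ (D'Aristotile et al., 2003). It is also sub-Gaussian with an absolute constant, which gives uniform integrability. Hence $E\tilde\Lambda^2\to e^{\|\tilde K\|^2}$, and the claim follows. ∎

**Proof of Corollary 3.** For an outlier at $j$, Theorem 2 gives $\log\Lambda_K=\mu t_j-\mu^2/2+o_P(1)$, where $\mu=\theta\sqrt{m(m-1)\mathcal E}/n$. These likelihood ratios are bounded in $L^2$. Part (a) follows from the Neyman–Pearson lemma.

For (b), let $\psi_j$ be the probability that a rule flags $j$, given the data, and let $\Lambda_j$ be the corresponding likelihood ratio. Then

$$
\sum_jE[\psi_j\Lambda_j]\le E\Big[\Big(\sum_j\psi_j\Big)\max_j\Lambda_j\Big].
$$

Asymptotically, $\max_j\Lambda_j$ is an increasing function of $\max_jt_j$. The Neyman–Pearson argument shows that the stated rule maximizes the right-hand side in the limit, and for that rule the inequality is asymptotically an equality. ∎

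**Proof of Proposition 4.** There are finitely many $h$-subsets, so it suffices to treat one fixed subset. Local outliers are contiguous to the null model on invariant events, so we may assume the null model. The MMCD consistency factor, $(h/n)/F_{\chi^2_{pq+2}}(\chi^2_{pq;h/n})$, tends to one.

Theorem 1, with $h$ in place of $n$, gives the limit inside the subset. The residual of an observation outside the subset has independent $\mathcal N(0,1+1/h)$ entries and is independent of the fitted covariance. Given that covariance, $\mathrm{MMD}^2/(pq)$ has mean $(h+1)\,\tau_1(g_1^*g_1)\,\tau_2(g_2g_2^*)$. By Proposition D.1(iii), with $m=h-1$, this mean tends to $(h+1)/(h-1-\kappa)$, and the conditional variance is $O_P(1/(pq))$. ∎
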